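# Learning Stochastic Games of Impulse Control: One Budget Suffices Unless the Players Can Act at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic game of two-sided impulse control, each player pays for every intervention and may face a cap on their number. We determine, up to a logarithmic factor in the exponent, how many simulator queries are needed to learn such a game when its value is linear in given features. Nothing is assumed about the dynamics. Suppose first that one player has priority when both try to act. We prove that a budget of $k$ interventions for *either* player makes the game learnable with polynomially many queries, however often the opponent acts, and that the optimal degree is $\Theta(k)$. If simultaneous interventions both take effect, exponentially many queries are needed even for $k=1$. For budgets $n_1,n_2\ge1$ and effective horizon $H$, the exponent is $\min\{H,n_1,n_2,\sqrt{n_1+n_2}\}$ with priority and $\min\{H,\sqrt{n_1+n_2}\}$ without it.

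## 1 Introduction

Economic agents rarely adjust their positions at every opportunity. Adjustments carry fixed charges, and contracts often limit how many may be made. An agent must then decide when to act as well as how, and must anticipate the timing of its competitors.

Mguni (2024) models this situation as a discounted zero-sum game of two-sided impulse control. That paper proposes to learn the equilibrium with linear function approximation, and it extends the model to intervention budgets. Its learning statements are asymptotic. They leave open the question on which the use of features depends: does a short linear description of the equilibrium value allow the game to be solved from a moderate amount of data?

For one player with a fixed number of actions and a simulator, the answer is yes (Weisz et al., 2021b). For two players, the standard polynomial guarantees require much more, such as linear dynamics or closure under Bellman operators.

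**Example: a contract with reset rights.** A fund may rebalance whenever it wishes, paying a fee each time. Its counterparty may reset the terms of their contract at most $k$ times. The market state is high-dimensional, but the contract's value is a linear combination of $d$ known indicators. Suppose that a reset cancels any trade placed on the same date. We show that the value can then be learned with polynomially many simulations for every fixed $k$. If the trade and the reset both take effect, there is no such guarantee, even for one reset.

The first convention is the priority rule of Mguni (2024), where it is regarded as a minor asymmetry. For learning, it separates polynomial from exponential cost. Our results are as follows.

**i)** Under priority, a budget $k$ for one player gives a polynomial query bound of degree $O(k+1)$ (Theorem 2). In particular, games of control and stopping are learnable from a linear value function alone.

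**ii)** The degree must grow linearly in $k$ (Theorem 4).

**iii)** With simultaneous interventions, a single right to stop the game makes learning exponentially hard (Theorem 5).

**iv)** Under either convention, budgets for both players give an exponent $O(\sqrt{n_1+n_2})$ (Theorem 3).

**v)** These bounds determine the exponent for every pair of budgets, up to a logarithmic factor, once the dimension is moderately large (Theorem 1).

## 2 Formulation

**The game.** The physical state $s$ lies in a countable set. Player 1 maximises and has a finite nonempty set $\mathcal A$ of interventions. Player 2 minimises and has a finite nonempty set $\mathcal B$. Either player may wait, which is action $0$.

Player $i$ may intervene at most $n_i\in\{0,1,\dots,\infty\}$ times. Following Sootla et al. (2022) and Mguni (2024), the *state* $x$ records $s$ and the remaining budgets. The initial state is $x_0$.

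At each stage the players choose actions $a$ and $b$. The pair that is executed is the *move* $u(a,b)$. There are two conventions.

- **Priority.** If both players intervene, only the action of Player 2 is executed, charged and counted. Thus $u(a,b)=(0,b)$ for $b\ne0$, and $u(a,0)=(a,0)$.
- **Simultaneous.** Always $u(a,b)=(a,b)$.

A move $u=(a,b)$ produces a random next state $x'$ and a random payoff to Player 1 with mean

$$r(x,u)=R(s,a,b)-c(s,a)\mathbf 1_{a\ne0}+c(s,b)\mathbf 1_{b\ne0}.$$

The cost $c$ is bounded below by a positive constant. Only the net payoff enters our arguments, so the results hold for any prescribed $c$.

Let $\gamma\in(0,1)$ be the discount factor and put $H=1/(1-\gamma)$. For bounded payoffs, the contraction argument of Shapley (1953) shows that the value $v$ is the unique bounded solution of

$$v(x)=\operatorname{val}\big[Q(x,u(a,b))\big]_{a,b},\qquad Q(x,u)=r(x,u)+\gamma\,\mathbb E[v(x')\mid x,u]. \tag{1}$$

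Here $\operatorname{val}$ is the value of a matrix game in mixed strategies.

**Notation and assumptions.** Norms are Euclidean unless marked otherwise. The number $q=(|\mathcal A|+1)(|\mathcal B|+1)$ is fixed, and constants in $O(\cdot)$ depend only on $q$.

**A.1.** Sampled payoffs lie in $[-1,1]$.

**A.2.** At every state reachable from $x_0$, $v(x)=\phi(x)^\top\theta^*$. Here $\phi(x)\in\mathbb R^d$, $\|\phi(x)\|\le1$, and $\|\theta^*\|\le B$ for a known $B\ge1$.

**A.3.** The learner receives $x_0$ and $\phi(x_0)$. A *query* names a previously seen state and a move. It returns a fresh sample of the payoff and the next state, together with that state's features.

**Definition 1.** Fix $\mathcal A,\mathcal B,\gamma,n_1,n_2,d,B$ and $\varepsilon\in(0,1]$. Let $N_{\rm pri}$ be the least $N$ for which some algorithm making at most $N$ queries estimates $v(x_0)$ within $\varepsilon$, with probability at least $2/3$, in every priority game satisfying A.1–A.3. Define $N_{\rm sim}$ likewise for simultaneous games.

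## 3 The Query Complexity of the Value

Put $L=2dHB/\varepsilon$ and

$$\mathfrak m_{\rm pri}=\min\{H,\ n_1,\ n_2,\ \sqrt{n_1+n_2}\},\qquad \mathfrak m_{\rm sim}=\min\{H,\ \sqrt{n_1+n_2}\}.$$

**Theorem 1.** *Let $n_1,n_2\in\{1,2,\dots,\infty\}$, and let $(N,\mathfrak m)$ be either $(N_{\rm pri},\mathfrak m_{\rm pri})$ or $(N_{\rm sim},\mathfrak m_{\rm sim})$. Then*

$$N\le L^{O(\mathfrak m)}.$$

*If $\varepsilon\le1/25$, $\min\{d,B\}\ge\mathfrak m^3$, and $\mathfrak m$ exceeds an absolute constant, then*

$$N\ge2^{\Omega(\mathfrak m)}.$$

We prove the upper bounds in Section 4 and the lower bounds in Section 5. Value estimates also give strategies, by a standard argument recorded in the Appendix.

**Corollary 1.** *Each player has a strategy that guarantees the value up to $\varepsilon$ against every opponent and makes $L^{O(\mathfrak m)}$ queries per stage.*

## 4 Learning under Intervention Budgets

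The central positive result places no restriction on the larger budget.

**Theorem 2.** *If $k=\min\{n_1,n_2\}<\infty$, then*

$$N_{\rm pri}\le\big((k+2)dH\big)^{O(k+1)}(B/\varepsilon)^{O(1)}.$$

With one player, an overoptimistic parameter can be caught violating a polynomial *equation*, and there are only polynomially many independent equations of bounded degree. In a game, the parameter may instead overlook a good reply by the opponent. This violates only an *inequality*, to which the dimension count does not apply.

Our algorithm therefore moves to a state where the overlooked reply matters at least as much as any that follow it. At that state we can certify an equation.

### 4.1 Layers and Cuts

Suppose that each state has a known *layer* $j(x)\in\{0,\dots,k\}$ that never increases along a play, with $j(x_0)=k$. For a large constant $C_0=C_0(q)$, set

$$K=\big\lceil C_0(d+1)^q(k+1)\ln(3HB/\varepsilon)\big\rceil,\qquad \varepsilon_j=\varepsilon\,(26H^2K)^{j-k}\quad(-1\le j\le k),$$

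$$\eta_*=\varepsilon_{-1},\qquad \tau_*=\eta_*^q/K,\qquad \xi=\tau_*/(3B)^q,\qquad T=\lceil H\ln(2B/\eta_*)\rceil.$$

Then $\xi\le\eta_*/(2H)$ and $\gamma^T\le\eta_*/(2B)$. In layer $j$ we write $\eta=\varepsilon_{j-1}$.

The learner keeps a compact set $\Theta$, initially the ball of radius $B$. Define

$$W(x)=\max_{\theta\in\Theta}\phi(x)^\top\theta,\qquad e(x)=W(x)-v(x),$$

and let $\theta_x$ attain the maximum. If $\theta^*\in\Theta$, then $0\le e\le2B$. Call $x$ *wide* if

$$W(x)-\min_{\theta\in\Theta}\phi(x)^\top\theta>\varepsilon_{j(x)}.$$

A *cut* is a constraint $|F(\theta)|\le\tau$ with tolerance $\tau\ge\tau_*$, where $F$ is a product of at most $q$ affine functions whose coefficient vectors have norm at most $3B$. It is *valid* if $\theta^*$ satisfies it. It is *deep* if $|F(\theta)|\ge K\tau$ for some $\theta$ in the current set $\Theta$.

While $x_0$ is wide, the learner runs a search from $x_0$ and intersects $\Theta$ with the cut that the search returns. It then outputs $W(x_0)$. If all cuts are valid, the error is at most $\varepsilon$.

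**Lemma 1.** *If all cuts are deep, fewer than $K^2$ of them have any given tolerance. Moreover, $K$, $T$ and $1/\xi$ are at most $Z^{O(1)}$, where $Z=((k+2)dH)^{k+1}B/\varepsilon$.*

The proof is in the Appendix.

To *inspect* $x$ is to draw $M$ fresh samples $(r_i,x_i')$ for each move $u$ and form

$$\widehat Q_u(\theta)=\frac1M\sum_{i=1}^M\big(r_i+\gamma\,\phi(x_i')^\top\theta\big).$$

The inspection is *accurate* if each $\widehat Q_u(\theta)$ is within $\xi$ of its mean for all $\|\theta\|\le B$. Chebyshev's inequality for the vectors $(r_i,\gamma\phi(x_i'))$ gives

$$\mathbb P(\text{the inspection is inaccurate})\le\frac{4qB^2}{M\xi^2}. \tag{2}$$

### 4.2 A Budget for One Player

Exchange the players and negate the payoffs if necessary, so that the minimiser has budget $k$. Either player may now have priority. The layer of a state is the minimiser's remaining budget.

For each available action $a$ of the maximiser, including $0$, let $I_a$ be the set of *replies* to $a$. These are the moves $u(a,b)$ in which an intervention of the minimiser is executed. The set $I_a$ is empty if the minimiser has no budget left or if $a$ pre-empts the minimiser. Every reply lowers the layer by one.

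Put $C_a=Q(x,(a,0))$ and $U_a=\min_{u\in I_a}Q(x,u)$, with $\min\emptyset=+\infty$. Under either priority, (1) becomes

$$v(x)=\max_a\min\{C_a,U_a\}. \tag{3}$$

After inspecting $x$, define

$$\bar C_a=\max_{\theta\in\Theta}\widehat Q_{(a,0)}(\theta),\qquad \bar U_a=\min_{u\in I_a}\max_{\theta\in\Theta}\widehat Q_u(\theta).$$

Call $a$ *promising* if $\bar C_a\ge W(x)-3\eta$. If there is a promising action, let $a(x)$ be one with the largest $\bar U_a$, and put

$$g(x)=W(x)-\bar U_{a(x)}\in[-\infty,3B].$$

Thus $g(x)$ measures the reply that the optimistic estimate has overlooked. The *product cut* at $x$ is

$$\Big|\prod_{u\in S}\big(\widehat Q_u(\theta)-\phi(x)^\top\theta\big)\Big|\le\tau_*,\qquad S=\{u:\widehat Q_u(\theta_x)\le W(x)-\eta\}. \tag{4}$$

A *rollout from $(x,a)$ at level $\ell\ge0$* first draws $x_1$ using the move $(a,0)$. For $t=1,\dots,T$, it inspects $x_t$ and stops with an *alarm* if

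- a sampled reply led to a wide state, or
- no action is promising, or
- $g(x_t)>\ell+\eta$.

Otherwise it draws $x_{t+1}$ by a fresh query of the move $(a(x_t),0)$. A rollout stays in the layer of $x$.

> **Algorithm 1: search from a wide state $x$**
>
> 1. Inspect $x$.
> 2. Set $\eta=\varepsilon_{j(x)-1}$ and $\ell_0=13H^2\eta$. If a sampled reply led to a wide state, replace $x$ by that state and go to Step 1.
> 3. If no action is promising, return the product cut.
> 4. Set $\ell=\max\{g(x),\ell_0\}$. For each $a$, run $N_0$ rollouts from $(x,a)$ at level $\ell$. At the first alarm, replace $x$ by the state that raised it, keep that inspection, and go to Step 2.
> 5. If $g(x)\ge\ell_0$, return the product cut. Otherwise return the cut $|\phi(x)^\top\theta-W(x)|\le2\ell_0$.

Suppose that $\theta^*\in\Theta$, that the inspection of $x$ is accurate, and that no sampled reply led to a wide state. For a reply $u$, the function $\widehat Q_u$ then varies by at most $\eta$ on $\Theta$. Hence

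$$|\widehat Q_u(\theta)-Q(x,u)|\le\eta+\xi\quad(\theta\in\Theta),\qquad \bar U_a-\eta-\xi\le U_a\le\bar U_a+\xi. \tag{5}$$

Since $\phi(x')^\top\theta\le W(x')$ on $\Theta$, we also have

$$\bar C_a-\xi-\gamma\,\mathbb E[e(x')\mid x,(a,0)]\le C_a\le\bar C_a+\xi. \tag{6}$$

**Lemma 2.** *Let $\theta^*\in\Theta$. Let $p$ be the probability that a rollout from $(x,a)$ at level $\ell$ raises an alarm or contains an inaccurate inspection. If $p\le\eta/(2B)$, then*

$$\mathbb E[e(x')\mid x,(a,0)]\le\ell+9H\eta. \tag{7}$$

*Proof.* Consider an accurate inspection of $x_t$ that raises no alarm. Using the action $a(x_t)$ in (3), and then (5) and (6), we get

$$e(x_t)\le\max\big\{\ell+3\eta,\ 4\eta+\gamma\,\mathbb E_t\,e(x_{t+1})\big\},$$

where $\mathbb E_t$ conditions on everything up to and including that inspection. The function $h=(e-\ell-3\eta)^+$ takes values in $[0,2B]$, and the last display gives

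$$h(x_t)\le4\eta+\gamma\,\mathbb E_t\,h(x_{t+1}).$$

Let $A_t$ be the event that the first $t$ inspections are accurate and raise no alarm. Then

$$\mathbb E[h(x_t)\mathbf 1_{A_{t-1}}]\le2B\,\mathbb P(A_{t-1}\setminus A_t)+4\eta+\gamma\,\mathbb E[h(x_{t+1})\mathbf 1_{A_t}].$$

Iterating yields $\mathbb E\,h(x_1)\le4H\eta+2B(p+\gamma^T)\le4H\eta+2\eta$. Adding $\ell+3\eta$ proves (7). ∎

**Lemma 3.** *Suppose that $\theta^*\in\Theta$, that all inspections are accurate, and that (7) holds for every $a$ whenever Step 5 is reached. Then Algorithm 1 returns a valid and deep cut, after at most $5(k+1)B/\eta_*$ passes through Step 2.*

*Proof.* An alarm of the first kind leads to a lower layer, and one of the second kind ends the search. Any other alarm raises $\ell$ by more than $\eta$. Since $g\le3B$, each layer accounts for at most $3B/\eta+2$ passes. This gives the count.

*Product cuts.* We claim that $S$ contains a move $u^*$ with $Q(x,u^*)=v(x)$. Let $a$ attain the maximum in (3).

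**Case 1: $a$ is not promising.** If $v(x)=C_a$, take $u^*=(a,0)$. It lies in $S$ because $\bar C_a<W(x)-3\eta$. Otherwise $v(x)=Q(x,u^*)$ for a reply $u^*$, and (5) and (6) give

$$\widehat Q_{u^*}(\theta_x)\le v(x)+\eta+\xi\le\bar C_a+\eta+2\xi\le W(x)-\eta.$$

**Case 2: $a$ is promising.** The cut was then returned in Step 5, with $\ell=g(x)\ge13H^2\eta$. The choice of $a(x)$ gives $\bar U_a\le W(x)-\ell$, so $U_a\le W(x)-\ell+\xi$. By (6) and (7),

$$\begin{aligned}C_a&\ge W(x)-3\eta-\xi-\gamma(\ell+9H\eta)\\&\ge W(x)-\ell+\big(\ell/H-9H\eta-3\eta-\xi\big)\\&\ge W(x)-\ell+\xi.\end{aligned}$$

Thus $v(x)=U_a=Q(x,u^*)$ for a reply $u^*$. By (5),

$$\widehat Q_{u^*}(\theta_x)\le W(x)-\ell+\eta+2\xi\le W(x)-\eta.$$

This proves the claim. At $\theta^*$, the factor of (4) indexed by $u^*$ has modulus at most $\xi$, and every other factor has modulus at most $3B$. So the cut is valid. At $\theta_x$ every factor has modulus at least $\eta$, so the product has modulus at least $\eta_*^q=K\tau_*$. So the cut is deep.

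*Linear cuts.* Here $g(x)<\ell_0=\ell$. Using $a(x)$ in (3), together with (5)–(7), gives

$$0\le e(x)\le\max\{\ell_0+2\eta,\ \ell_0+9H\eta+4\eta\}\le2\ell_0.$$

So the cut is valid. A state that reaches Step 5 after raising an alarm has $g>\ell_0$. Hence $x$ was entered at Step 1 and is wide. Since $\varepsilon_{j(x)}=2\ell_0K$, a minimiser of $\phi(x)^\top\theta$ over $\Theta$ shows that the cut is deep. ∎

*Proof of Theorem 2.* The algorithm uses at most $k+2$ tolerances. While the hypotheses of Lemma 3 hold, Lemmas 1 and 3 bound the total number of passes through Step 2 by

$$J=\lceil5(k+2)^2K^2B/\eta_*\rceil.$$

Abort if this number is exceeded or if $\Theta$ becomes empty.

Take $N_0=\lceil(2B/\eta_*)\ln(6qJ)\rceil$. Given the past, the rollouts in a batch are independent and identically distributed. If $p>\eta/(2B)$, they are all accurate and free of alarms with probability at most $1/(6qJ)$. There are at most $qJ$ batches, so this happens for some batch with probability at most $1/6$.

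There are at most $J(1+qN_0T)$ inspections. By (2), some $M\le Z^{O(1)}$ makes them all accurate with probability at least $5/6$.

Outside these two failure events, Lemmas 2 and 3 show by induction that every cut is valid and deep. The algorithm then ends without aborting and has error at most $\varepsilon$. It makes $Z^{O(1)}$ queries. ∎

### 4.3 Budgets for Both Players

When both budgets are finite, a single layer can contain many interventions.

**Theorem 3.** *Under either convention, $N\le L^{O(H)}$. Also, $N\le(mL)^{O(m)}$ for every positive integer $m\ge\sqrt{n_1+n_2}$.*

The proof searches exhaustively through $m$ interventions at a time, and loses accuracy only at the $O(m)$ boundaries between these blocks. It is given in the Appendix.

## 5 Lower Bounds

Throughout this section $\varepsilon\le1/25$ and $n\ge2$ is an integer. The hard games have deterministic transitions and one kind of intervention per player, which can be duplicated to fill $\mathcal A$ and $\mathcal B$.

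**Theorem 4.** *Let $k\ge1$ be an integer and let $4/n\le\beta\le1/2$. Suppose that $d,B\ge n^2$, $H\ge5000n$, one budget is at least $k$, and the other is at least $4nk$. Then*

$$N_{\rm pri}\ge\tfrac1{12}\min\big\{e^{n\beta^2/32},\ \beta^{-k/2}\big\}.$$

For fixed $k$ and large $n$, the choice $\beta=n^{-1/4}$ gives $N_{\rm pri}\ge n^{k/8}/12$ with $d=B=n^2$ and $H=5000n$. The degree in Theorem 2 is therefore optimal up to a constant factor.

**Theorem 5.** *Suppose that $d,B\ge n^3$, $H\ge5000n$, one budget is at least $1$, and the other is at least $4n^2$. Then*

$$N_{\rm sim}\ge\tfrac1{18}\,e^{n/576}.$$

*This holds even if every intervention by the player with the smaller budget ends the game.*

### 5.1 Games Built from Rounds

The constructions work whichever player has priority. We may therefore assume that Player 1 has the larger budget.

The game hides a vector $\sigma\in\{\pm1\}^n$. Let $\mathcal Y$ be a set of linear forms in $\sigma$ that contains $\sigma_1$. A *system of rounds* with parameters $(\delta,\beta,\pi)$ assigns to each $y\in\mathcal Y$ a game tree of depth at most $4n$. The tree does not depend on $\sigma$, and it has the following properties.

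1. Each node has a *label*, which is a polynomial in $\sigma$ of degree at most $\delta$ with values in $[-10,10]$. The root has label $y$.
2. Each leaf label is either a constant $\alpha$, or $\alpha+\beta y'$ with $y'\in\mathcal Y$.
3. At each inner node, the label equals the value of the matrix of its children's labels, for all but a fraction $\pi$ of the vectors $\sigma$. At the root of the tree for $\sigma_1$ there are no exceptions.

**Lemma 4.** *Suppose that such a system exists with $\beta\le287/288$. Let $d,B\ge n^\delta$ and $H\ge5000n$. If the budgets permit every play through $k$ consecutive rounds, then*

$$N\ge\tfrac16\min\{1/\pi,\ \beta^{-k/2}\}.$$

The proof, in the Appendix, chains the rounds together and ends the game wherever property 3 would fail. The labels then become exact values.

We use two simple kinds of node. At a *choice node of Player 1*, that player selects one of two children by acting or waiting, and an executed intervention of Player 2 leads to a leaf labelled $10$. At a *choice node of Player 2* the roles are reversed and the extra leaf is labelled $-10$. The matrix value is the maximum of the two labels in the first case and their minimum in the second.

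Both constructions begin with a *forecast*. Over $n$ choice nodes, Player 1 announces $w_1,\dots,w_n\in\{\pm1\}$. For constants $\mu,\rho>0$, the label after $t$ announcements is

$$y-\frac\mu n\,(y+\rho)\sum_{j\le t}(1-w_j\sigma_j). \tag{8}$$

A correct announcement preserves the label. If $y+\rho\ge0$, an incorrect one cannot raise it, so property 3 holds. With $z=\frac1n\sum_jw_j\sigma_j$, the final label is

$$f=(y+\rho)(1-\mu+\mu z)-\rho. \tag{9}$$

### 5.2 One Intervention per Round

*Proof of Theorem 4.* Let $\mathcal Y=\{\pm\sigma_1,\dots,\pm\sigma_n\}$ and fix $y=\pm\sigma_i$. Run the forecast with $\mu=\rho=1$. It has no exceptions and ends with the label $(y+1)z-1$.

Next come $n+1$ audit steps. Each step has a current label $f$, a coordinate $j$, a constant $\alpha$, and two affine functions $f_{+1},f_{-1}$ such that $f=f_s$ whenever $\sigma_j=s$. Player 1 announces $s\in\{\pm1\}$. Player 2 then either waits, which continues the round with label $f_s$, or intervenes, which leads to a leaf labelled $\alpha+\beta s\sigma_j$. Give the node of Player 2 the quadratic label

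$$\mathbf 1_{\sigma_j=s}\,f_s+\mathbf 1_{\sigma_j\ne s}\,(\alpha-\beta). \tag{10}$$

Suppose that

$$|f_s(\sigma)-\alpha|\le\beta\quad\text{for both values of }s. \tag{11}$$

Then (10) equals $\min\{f_s,\alpha+\beta s\sigma_j\}$, and its maximum over $s$ equals $f$. So property 3 holds at the nodes of this step.

The first step audits coordinate $i$. It uses $\alpha=-1$ and $f_s=\chi z-1$, where $\chi\in\{0,2\}$ is the value of $y+1$ at $\sigma_i=s$.

The remaining steps audit $j=1,\dots,n$ in order. Before coordinate $j$ is audited, the label has the form

$$f=\alpha+\frac\chi n\sum_{l\ge j}w_l\sigma_l,$$

which defines $\alpha$ for that step. We obtain $f_s$ by substituting $s$ for $\sigma_j$. If Player 2 never intervenes, the round ends at a constant label.

Since $\beta\ge4/n$, condition (11) holds whenever $|\sum_{l>j}w_l\sigma_l|\le n\beta/4$, where the first step uses the full sum. By Hoeffding's inequality we may take $\pi=2e^{-n\beta^2/32}$.

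The depth is $3n+2\le4n$. All labels have degree at most two, and apart from the leaves labelled $\pm10$ they have modulus at most $4$. Any intervention by Player 2 ends the round, so the stated budgets permit $k$ rounds. Lemma 4 completes the proof. ∎

### 5.3 One Intervention in Total

With simultaneous moves, Player 2 need not spend an intervention in each round. The threat of stopping forces Player 1 to randomise, and that is enough to shrink the labels.

**Lemma 5.** *Let $\rho>0$, $|f|\le\rho$ and $D\ge0$. Consider the matrix game with rows $G\in\{-\rho,\rho\}$, in which the column "stop" pays $G$ and the column "wait" pays $f+D(f-G)$. Its value is $f$.*

*Proof.* Player 1 can mix the rows so that $\mathbb E\,G=f$, and then both columns pay $f$. If Player 2 stops with probability $D/(1+D)$, then both rows pay $f$. ∎

*Proof of Theorem 5.* Let

$$\mathcal Y=\big\{\psi^\top\sigma:\ \psi=\psi'+\psi'',\ \|\psi'\|_1\le1,\ \|\psi''\|_\infty\le4/n\big\},$$

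and set $\mu=1/72$, $\rho=4/3$ and $\beta=1-\mu/4=287/288$. Fix $y=\psi^\top\sigma\in\mathcal Y$. Always $|y|\le5$. By Hoeffding's inequality for $\psi''$, we have $|y|\le\rho$ for all but a fraction $2e^{-n/288}$ of the vectors $\sigma$. The round has three parts.

**Forecast.** Run (8). If $|y|\le\rho$, then property 3 holds and the label (9) satisfies $|f|\le\rho$.

**Simultaneous stage.** Put $D=\mu(\frac1{12}-z)$. For each fixed $w$, this is nonnegative for all but a fraction $e^{-n/288}$ of the vectors $\sigma$. Player 1 selects $G\in\{\pm\rho\}$ by acting or waiting. If Player 2 intervenes at the same stage, the game ends at the constant label $G$. Otherwise it continues with the label $f_G=f+D(f-G)$. Lemma 5 gives property 3 with $\pi=3e^{-n/288}$.

Write $f_G=(1+D)(f+\rho)-\rho-D(\rho+G)$ and substitute (9). The terms in $yz$ of first order in $\mu$ cancel, which leaves

$$f_G=A(\sigma)-\mu^2h(\sigma),$$

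where

$$A=\text{const}+\big(1-\tfrac{11}{12}\mu\big)y+\mu(\rho+G)z,\qquad h=(y+\rho)(1-z)\big(\tfrac1{12}-z\big).$$

**Removing the cubic term.** On $[-1,1]^n$, the three factors of $h$ have modulus at most $7$, $2$ and $2$. Therefore

$$|\partial_jh|\le\kappa_j:=4|\psi_j|+28/n,\qquad \sum_j\kappa_j\le48.$$

Player 1 now announces $s_1,\dots,s_n\in\{\pm1\}$. After $t$ announcements the label is

$$A(\sigma)-\mu^2\Big[h(s_1,\dots,s_t,\sigma_{t+1},\dots,\sigma_n)+\sum_{j\le t}\kappa_j(1-s_j\sigma_j)\Big].$$

A correct announcement preserves the label. An incorrect one changes $h$ by at most $2\kappa_t$ and adds $2\kappa_t$ to the sum, so it cannot raise the label. Property 3 thus holds at these nodes for every $\sigma$.

The final label is a constant plus $(\tilde\psi'+\tilde\psi'')^\top\sigma$, where

$$\tilde\psi'=\big(1-\tfrac{11}{12}\mu\big)\psi'+\mu^2(\kappa_js_j)_j,\qquad \tilde\psi''=\big(1-\tfrac{11}{12}\mu\big)\psi''+\mu(\rho+G)\frac wn.$$

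These vectors satisfy

$$\|\tilde\psi'\|_1\le1-\tfrac{11}{12}\mu+48\mu^2=\beta,\qquad n\|\tilde\psi''\|_\infty\le4-\tfrac{11}3\mu+\tfrac83\mu=4\beta.$$

This is property 2.

The labels have degree at most three. Apart from the leaves labelled $10$, their moduli in the three parts are at most $6$, $7$ and $8$. The depth is $2n+1$, and every intervention by Player 2 ends the game. Lemma 4 with $k=n$, together with $\beta^{-1/2}\ge e^{1/576}$, gives the result. ∎

*Proof of Theorem 1.* For the upper bound, apply whichever of Theorems 2 and 3 corresponds to the smallest term in $\mathfrak m$. The factors $k+2$ and $m$ in the bases are then $O(H)$.

For the lower bound, put $n=\lfloor\mathfrak m/5000\rfloor$. The larger budget is at least $\mathfrak m^2/2\ge4n^2$. Under priority the smaller budget is at least $n$, and we apply Theorem 4 with $k=n$ and $\beta=1/2$. Under the simultaneous convention we apply Theorem 5. ∎

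## 6 Discussion on Subcases

**Games of impulse control and stopping.** One player has a single intervention, which ends the game. The query complexity is polynomial if either player has priority (Theorem 2). It is exponential if the stopping payoff can depend on the controller's simultaneous action (Theorem 5).

**Dynkin games.** Both budgets equal one, so Theorem 3 gives a polynomial bound under both conventions.

**Impulse control.** One budget is zero. Theorem 2 then recovers the polynomial query complexity proved by Weisz et al. (2021b).

**Games with pure saddle points.** The proof of Theorem 2 uses priority only through (3). That identity also holds in a simultaneous game whenever the matrices in (1) have pure saddle points, so the theorem covers those games too. The hardness in Theorem 5 therefore requires equilibria that randomise.

## 7 Related Work

The model, the priority rule and the budgeted formulation are those of Mguni (2024). That paper approximates the action-value function, following the analysis of optimal stopping by Tsitsiklis and Van Roy (1999). We assume a linear state value and simulator access, and we use none of its theorems. For optimal stopping without features, Chen and Goldberg (2026) give an algorithm that is polynomial at each fixed accuracy.

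The closest upper bound is TensorPlan (Weisz et al., 2021b), which treats one player. The use of optimism with products of Bellman residuals comes from that paper, and Lemma 1 is the eluder argument of Russo and Van Roy (2013). Restarting at a state whose value is uncertain follows Du et al. (2020) and Yin et al. (2022). The new step is the search for a locally largest overlooked reply, which certifies a product cut in the presence of an opponent.

Earlier polynomial bounds for Markov games assume linear dynamics (Xie et al., 2020) or completeness conditions on the function class (Jin et al., 2022; Huang et al., 2022). Unlike ours, they do not need a simulator. Theorem 3 uses the trajectory trees of Kearns et al. (1999). Bounds exponential in the horizon go back to sparse sampling (Kearns et al., 2000).

Exponential lower bounds for one player were proved by Weisz et al. (2021a) with exponentially many actions, and by Weisz et al. (2022) with polynomially many. Lemma 4 borrows their shrinking stakes, their rare terminal rewards, and the device of ending play near a hidden vector. Polynomial features on the cube also appear in Kane et al. (2022). The audit resembles the refereed games of Feige and Kilian (1997). To our knowledge, the two systems of rounds, the dependence on the smaller budget, and the separation between the two conventions are new.

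## 8 Conclusion

Under a priority rule, limiting one player's interventions makes a linear equilibrium value learnable, and the degree of the polynomial is proportional to that limit. With simultaneous interventions, a positive limit on one player alone gives no such guarantee.

Our bounds count queries. The algorithms optimise over nonconvex sets or large nets, and we make no claim about running time. The analysis also assumes exact linearity and fixed action sets, and a logarithmic gap remains in the exponent of Theorem 1.

## Appendix

### Proof of Lemma 1

Pad each product with factors equal to $1$. The polynomial of a cut can then be written as $\langle f,(1,\theta)^{\otimes q}\rangle$. Both tensors lie in a space of dimension $P=(d+1)^q$ and have norm at most $D=(3B)^q$.

Suppose that $K^2$ cuts have tolerance $\tau$, and let $f_1,f_2,\dots$ be their tensors in order. Let $\theta_j$ witness that the $j$th is deep, and put $y_j=(1,\theta_j)^{\otimes q}$. Since $\theta_j$ satisfies all earlier cuts,

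$$|\langle f_i,y_j\rangle|\le\tau\quad(i<j),\qquad|\langle f_j,y_j\rangle|\ge K\tau.$$

Put $\Sigma_j=(\tau/D)^2I+\sum_{i<j}f_if_i^\top$. For $j\le K^2$ we have $y_j^\top\Sigma_jy_j\le K^2\tau^2$. The Cauchy–Schwarz inequality gives $f_j^\top\Sigma_j^{-1}f_j\ge1$, so $\det\Sigma_{j+1}\ge2\det\Sigma_j$. The eigenvalues of $\Sigma_{K^2+1}$ are at most $(\tau/D)^2+K^2D^2$. Hence

$$K^2\ln2\le P\ln\big(1+K^2D^4/\tau_*^2\big)=O\Big(P\big[(k+1)\ln(26H^2K)+\ln(3B/\varepsilon)\big]\Big).$$

The right side is $O(K(1+\ln K)/C_0)$, which is a contradiction for large $C_0$.

For the second statement, apply $t^{k+1}\le(k+1)^{k+1}e^t$ with $t=\ln(3HB/\varepsilon)$. This gives $K^{k+1}\le Z^{O(1)}$, and the other bounds follow from the definitions. ∎

### Proof of Theorem 3

We use the scheme of Section 4.1 with a different search. For the first bound, put all states in one layer, so that $k=0$. For the second, let $j(x)$ be the integer part of the total remaining budget divided by $m$, so that $k\le m$.

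**The search.** From a wide state $x$, sample $N_1$ independent trees. A node is a leaf if it has depth $T$ or lies in a lower layer than $x$. At every other node, perform an inspection, and then draw one fresh payoff and child for each move. If some leaf in a lower layer is wide, restart the search from that leaf.

Otherwise, take an $(\eta/H)$-net $\mathcal N$ of the ball of radius $B$, with $|\mathcal N|\le(3BH/\eta)^d$. Each $\theta\in\mathcal N$ defines a strategy for either player: at each node, use an optimal mixed action of the matrix $[\widehat Q_{u(a,b)}(\theta)]$.

Let $\Gamma(\theta,\theta')$ be the expected discounted payoff within a sampled tree, averaged over the $N_1$ trees, when Player 1 uses $\theta$, Player 2 uses $\theta'$, and the leaves pay $W$. Return the cut

$$|\phi(x)^\top\theta-\hat v|\le8\eta,\qquad \hat v=\max_{\theta\in\mathcal N}\min_{\theta'\in\mathcal N}\Gamma(\theta,\theta').$$

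**Validity.** Assume that $\theta^*\in\Theta$. Let $\Gamma^\circ$ be defined like $\Gamma$, with $v$ in place of $W$ at the leaves. If no leaf in a lower layer is wide, then $|\Gamma-\Gamma^\circ|\le\eta+2B\gamma^T\le2\eta$.

The inspections and the sampled edges are independent, so a random path in a tree has the law of a play of the game. Telescoping gives

$$\mathbb E\,\Gamma^\circ(\theta,\theta')-v(x)=\mathbb E\sum_t\gamma^t\big(Q(x_t,u_t)-v(x_t)\big), \tag{12}$$

where the sum runs until a leaf is reached.

Let $\theta^\circ\in\mathcal N$ be nearest to $\theta^*$. At an accurate inspection, the entries $\widehat Q_u(\theta^\circ)$ have error at most $2\eta/H$. The resulting mixed action therefore loses at most $4\eta/H$ against any opposing action. At an inaccurate inspection it loses at most $2H$. Choose $M$ so that inaccuracy has probability at most $\eta_*/(2H^2)$. Then (12) gives, for all $\theta\in\mathcal N$,

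$$\mathbb E\,\Gamma^\circ(\theta^\circ,\theta)\ge v(x)-5\eta,\qquad \mathbb E\,\Gamma^\circ(\theta,\theta^\circ)\le v(x)+5\eta.$$

Put $J'=(k+2)^2K^2$. Each tree contributes a number in $[-H,H]$ to the average $\Gamma^\circ$. By Hoeffding's inequality, some $N_1=O(H^2\eta^{-2}\ln(|\mathcal N|J'))$ puts these $2|\mathcal N|$ averages within $\eta$ of their means, except with probability $1/(3J')$. On that event, if the search returns a cut, then $|\hat v-v(x)|\le8\eta$ and the cut is valid.

**Depth and cost.** Since $x$ is wide, some $\theta\in\Theta$ has $|\phi(x)^\top\theta-\hat v|>13H^2K\eta\ge8K\eta$. So the cut is deep.

Each search restarts at most $k$ times. By Lemma 1, at most $J'$ batches of trees are needed, and we abort if this number is exceeded or $\Theta$ becomes empty. The total failure probability is at most $1/3$. The number of queries is $Z^{O(1)}$ times the size of a tree.

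With one layer, a tree has at most $q^{T+1}\le L^{O(H)}$ nodes. With the second choice of layers, each path contains at most $m$ moves other than $(0,0)$. A tree then has at most $(T+1)(qT+1)^m\le(mL)^{O(m)}$ nodes, and also $Z\le(mL)^{O(m)}$. ∎

### Proof of Lemma 4

**A nominal game.** Chain $k$ rounds together, starting with $y=\sigma_1$ and *stake* $\lambda=1/20$. An inner node with label $f$ at depth $t$ in a round of stake $\lambda$ is assigned

$$V=\lambda\gamma^{-t}f.$$

Moves between inner nodes of a round pay zero. A move to a leaf at depth $t$ with label $\alpha+\beta y'$ pays $\lambda\gamma^{-(t-1)}\alpha$ and starts the round for $y'$ with stake $\lambda\gamma^{-t}\beta$. A constant leaf pays in the same way and leads to an absorbing state with payoff and value zero.

Linear forms have mean zero, so $|\alpha|\le10$. For every move from depth $t-1$, the payoff plus $\gamma$ times the next $V$ equals $\lambda\gamma^{-(t-1)}$ times the child's label.

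Since $H\ge5000n$,

$$\gamma^{-4n}\le e^{1/625}\le\min\{2,\beta^{-1/2}\}.$$

Thus each round multiplies the stake by at most $\beta^{1/2}$, and all the payoffs and scaled labels above lie in $[-1,1]$. In place of round $k+1$, put a *final state* with $V=\lambda y'$, where $\lambda$ is the stake that this round would have had. There $|V|\le\beta^{k/2}$. In the nominal game, every move from a final state pays zero and leads to absorption. The nominal game does not depend on $\sigma$.

**The true game.** Given $\sigma$, make two changes.

- If a move would lead to an inner node at which property 3 fails for $\sigma$, it instead leads to absorption. It pays its nominal payoff plus $\gamma V(\sigma)$, where $V$ belongs to that node.
- Every move from a final state pays $\operatorname{sign}V(\sigma)$ with probability $|V(\sigma)|$, and zero otherwise.

The first change preserves the sum of the payoff and the discounted next $V$. It also makes every exceptional node unreachable. Hence $V(\sigma)$ solves (1) on the reachable states, and so it equals $v$.

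Let $\theta^*$ list the multilinear monomials in $\sigma$ of degree at most $\delta$, of which there are at most $n^\delta$. Let $\phi(x)$ list the corresponding coefficients of the polynomial $V$ at $x$, padding both vectors with zeros. These features do not depend on $\sigma$. Parseval's identity gives $\|\phi(x)\|\le1$, and $\|\theta^*\|\le n^{\delta/2}\le B$. So A.1 and A.2 hold, and $v(x_0)=\sigma_1/20$.

**Indistinguishability.** Draw $\sigma$ uniformly. Run an algorithm for at most $N$ queries on both games, with the same internal randomness. The queries in the nominal run are independent of $\sigma$. Each of them has a different answer in the true game with probability at most $\max\{\pi,\beta^{k/2}\}$.

The nominal output is independent of $\sigma_1$, so it is within $1/25$ of $\sigma_1/20$ with probability at most $1/2$. Success with probability $2/3$ in every true game therefore requires

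$$N\max\{\pi,\beta^{k/2}\}\ge\tfrac16.$$

This is the stated bound. ∎

### Proof of Corollary 1

At the current state, draw $(2H/\varepsilon)^{O(1)}$ payoffs and successors for each move. Estimate $v$ at each successor, to a small constant times $\varepsilon/H$, by the algorithm of Theorem 2 or 3. Reduce the failure probability by taking medians of repeated runs, and clip the estimates to $[-H,H]$.

With $L^{O(\mathfrak m)}$ queries, this gives an estimate of the matrix in (1) whose largest entry error has expectation at most $\varepsilon/(2H)$. Play an optimal mixed action of the estimated matrix. Its expected loss against any opposing action is at most $\varepsilon/H$. Summing as in (12) bounds the total loss by $\varepsilon$. ∎
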